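\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amsfonts,enumitem}
\newcommand{\F}{\mathbb{F}_\ell}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{PageRank Has No Ties:\\ Universal Surrogates of Graph Filtering on Perturbed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}%
A surrogate of a graph filter is a neural network that reads each node's prior, posterior and sensitive attribute, and outputs new priors to be filtered. It can optimize every objective only if these three numbers tell all nodes apart. We prove that, after a slight random perturbation of any graph, the posterior alone does so. Flip each pair of $n$ nodes independently with probability $p$, where $C\log n/n\le p\le 1/2$. Then, for every fixed damping factor and every non-zero prior, personalized pagerank produces $n$ distinct scores, except with probability $\exp(-c\min\{pn,\sqrt n\})$. This holds for column-wise and symmetric normalization, and extends to heat kernels with algebraic inputs. The order of $p$ is optimal, as is the order of the exponent when $pn\le\sqrt n$. It follows that surrogates can represent the global optimum of every posterior objective on such graphs, and that sorting nodes by pagerank is a canonical labeling. The proof shows that, modulo a large prime, solutions of the pagerank equations are distributed like uniformly random vectors.
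\end{abstract}

\section{Introduction}
Graph filters spread prior node values along edges and return one posterior score per node. Personalized pagerank and heat kernels are the standard examples. A social network, for instance, may place priors on the known members of a community and recommend that community to the users with the largest posteriors.

When posteriors must meet further requirements, such as parity between groups of users, one can keep the filter and change its input. \citet{kp} learn this change with a narrow neural network that is shared by all nodes and sees only a node's prior, original posterior and sensitive attribute. They argue that the network reaches local optima near the original posteriors, and present this as a first step towards universal approximation on the node domain. Their construction uses no node identifiers, and priors and sensitive attributes are often binary. Its expressive power therefore rests on a basic question: \emph{does a graph filter give different scores to different nodes?}

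In the worst case it does not, as regular graphs with constant priors show. For typical graphs, the known tools do not decide the matter. Color refinement separates all nodes of a slightly perturbed graph \citep{akm}, but it keeps whole multisets of neighbor information, whereas a filter adds everything into one number. Asymptotic formulas approximate pagerank by a mixture of the prior and the degrees \citep{avr}, but every simple graph with at least two nodes has a repeated degree. What must be excluded is an exact cancellation in the inverse of a sparse random matrix, at a prescribed damping factor such as $0.85$, for all pairs of nodes at once.

This paper makes three contributions:
\begin{itemize}[noitemsep,topsep=0pt]
\item[a)] Our main result, Theorem~\ref{main}, states that $O(n\log n)$ random edge flips remove all ties from personalized pagerank, for every starting graph, damping factor and non-zero prior. To our knowledge, this is new even for the uniformly random graph with a constant prior.
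\item[b)] We prove that solutions of the pagerank equations are equidistributed modulo large primes (Theorem~\ref{equi}). The result allows sparse randomness, an arbitrary base graph, and right-hand sides that depend on the random degrees.
\item[c)] We show that surrogate networks on perturbed graphs represent \emph{all} posterior vectors, and hence global optima of arbitrary objectives (Theorem~\ref{universal}). Without perturbation, they can miss the minimum of even a quadratic loss (Proposition~\ref{cycle}).
\end{itemize}

\section{Background and Related Work}
Subsection~\ref{filters} defines the filters and networks that we study. Subsection~\ref{apart} reviews ways of telling nodes apart, and Subsection~\ref{rmt} credits the random matrix techniques on which our proof builds. Table~\ref{notation} collects the notation.

\begin{table}[hbt]
\centering\footnotesize
\begin{tabular}{l|l}
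\textbf{Notation} & \textbf{Interpretation}\\\hline
$A$, $d$, $D$ & Adjacency matrix, degree vector $A\one$, and $\operatorname{diag}(d)$\\
$q$, $r$, $s$ & Priors, posteriors, and binary sensitive attribute\\
$a$, $M$ & Damping factor and the matrix $D-aA$\\
$p$, $\Delta$, $m$ & Flip probability, $\Delta=pn$, and $m=\min\{\Delta,\sqrt n\}$\\
$\F$, $\mathbb{Z}_\ell$, $\mathbb{Q}_\ell$ & Residues modulo a prime $\ell$, $\ell$-adic integers, and $\ell$-adic numbers\\
$\|\theta\|$, $\ee(\theta)$ & Distance from $\theta$ to the nearest integer, and $e^{2\pi i\theta}$
\end{tabular}
\caption{Notation. Logarithms are natural.}\label{notation}
\end{table}

\subsection{Graph filters and their surrogates}\label{filters}
Graphs are undirected and unweighted, with nodes $1,\dots,n$ and $n\ge2$. Self-loops are allowed and add one to the degree. When no degree is zero, the normalized adjacency matrix is
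\[
\hat A=D^{-\gamma}AD^{\gamma-1},
\]
where $\gamma=0$ gives column-wise and $\gamma=1/2$ gives symmetric normalization. The two matrices are similar, and diagonalizable with eigenvalues in $[-1,1]$. A filter maps priors $q$ to posteriors $r=F(\hat A)q$. Personalized pagerank and heat kernels are the invertible filters
\[
F(\hat A)=(1-a)(I-a\hat A)^{-1}\quad(0<a<1),\qquad F(\hat A)=e^{-t(I-\hat A)}\quad(t>0).
\]
We call a vector \emph{tie-free} if its entries are pairwise distinct.

The surrogate of \citet{kp} is a predict-then-propagate network \citep{appnp}. It applies one multilayer perceptron, with relu hidden layers and a linear output, to the features $(q_v,r_v,s_v)$ of every node $v$. The outputs form new priors $q'$, and the surrogate returns $F(\hat A)q'$. Later work studies attraction to local minima in related architectures \citep{ula}. Other routes to fair pagerank modify the jump vector or the transitions \citep{fairpr}, or optimize over the scores directly \citep{rari}. They do not concern what a shared network can express.

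\subsection{Telling nodes apart}\label{apart}
Graph neural networks become universal when nodes receive random identifiers \citep{abboud}. Linear spectral networks reach every target if the spectrum is simple and the input misses no frequency \citep{wz}, but they do so by learning the filter. In our setting the filter is fixed and no features are added.

\citet{gori} used pagerank-type scores as node signatures for graph matching. Rigorous results for typical graphs concern other signatures. \citet{bes} showed that color refinement separates the nodes of almost all graphs. \citet{vz} obtained the same conclusion from three numbers per node, namely the counts of walks of lengths one to three. The closest result to ours is that of \citet{akm}, who proved that color refinement separates all nodes of an arbitrary graph after each pair is flipped with probability between $(1+\epsilon)\log n/n$ and $1/2$. We adopt their model, and compare the two results in Subsection~\ref{labeling}.

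\subsection{Random matrices modulo primes}\label{rmt}
Fourier analysis of the expected number of solutions of a random symmetric system appears in \citet{wood} and \citet{ferber}, for fixed or polynomially small moduli. Rank statistics are known for dense symmetric matrices modulo primes up to $\exp(cn^{1/4})$ \citep{fjss}, and for Laplacians of the uniformly random graph modulo primes up to $\exp(n^c)$ \citep{nw}. We need to locate the solution of a system whose randomness is sparse and is added to an arbitrary graph.

Our counting lemma adapts the sampled containers of \citet{cmmm}, which rest on the level sets of \citet{halasz}. The difference is that we count a solution and its Fourier frequency together, as $n$ points of $\F^2$. We also use the subspace bound of \citet{odlyzko}, which we reprove where needed, and the following two classical theorems.
\begin{itemize}[noitemsep]
\item[] \textit{Kneser's theorem \citep{kneser}.} Let $S$ be a finite non-empty subset of an abelian group. If its $K$-fold sumset $KS$ is not invariant under any non-zero translation, then $|KS|\ge K(|S|-1)+1$.
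\item[] \textit{The Lindemann--Weierstrass theorem.} The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.
\end{itemize}

\section{Posterior Scores as Node Identifiers}
In Subsection~\ref{modular} we analyse the pagerank equations over a finite field. Subsection~\ref{real} transfers the outcome to real scores, and Subsection~\ref{other} extends it to other filters. Throughout, $A$, $d$ and $M$ refer to the following random graph.

\begin{definition}
For $0<p\le1/2$, the $p$-perturbation of a graph $G_0$ is obtained by flipping each pair of distinct nodes, from edge to non-edge or conversely, independently with probability $p$.
\end{definition}

An empty $G_0$ gives the Erd\H{o}s--R\'enyi graph. Every model with independent edges whose probabilities lie in $[p,1-p]$ is a mixture of $p$-perturbations, so our bounds also cover stochastic block models in that range.

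Since $I-a\hat A=D^{-\gamma}MD^{\gamma-1}$, personalized pagerank can be written as
\begin{equation}\label{system}
r=(1-a)D^{1-\gamma}x,\qquad Mx=D^\gamma q .
\end{equation}
Once the degrees of two nodes are given, a tie between them places $x$ on a fixed hyperplane. We will show that $x$ has no preference for any hyperplane.

\subsection{Graph filtering modulo a prime}\label{modular}
In this subsection, $\varepsilon>0$ is a sufficiently small absolute constant, and we assume that
\begin{equation}\label{range}
\ell\text{ is prime},\qquad n<\ell\le e^{\varepsilon m},\qquad a\in\F\setminus\{0,1\}.
\end{equation}
We consider systems $Mx=h(d)$ over $\F$, where $h(d)=(h_1(d_1),\dots,h_n(d_n))$ for arbitrary fixed functions $h_i:\{0,\dots,n\}\to\F$. This generality absorbs the square roots of symmetric normalization. Constant vectors are a real exception, because $M\one=(1-a)d$ in every graph. Vectors close to constants also need separate treatment.

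\begin{definition}
Let $\eta=10^{-4}$. A vector $x\in\F^n$ is flat if at least $(1-\eta)n$ of its entries are equal. We write $\omega(x)=\max_h\Prob(Mx=h(d))$.
\end{definition}

Lemma~\ref{flat} shows that non-constant flat vectors are rarely solutions. Its square root will also let us discard them as Fourier frequencies. All proofs are in Appendix~\ref{proofs}.

\begin{lemma}\label{flat}
The sum of $\omega(x)^{1/2}$ over all non-constant flat $x\in\F^n$ is at most $e^{-\Delta/200}$.
\end{lemma}

For the remaining vectors, we restrict attention to the typical degree sequences
\[
\mathcal D=\Big\{d^*\in\mathbb Z^n:\ \sum_i|d^*_i-\E d_i|\le4n\sqrt\Delta\Big\}
\]
and study the Fourier coefficients
\[
\varphi(x,y)=\E\big[\one_{d\in\mathcal D}\ \ee\big(y^T(Mx-h(d))/\ell\big)\big],\qquad x,y\in\F^n .
\]
Give node $i$ the point $\sigma_i=(x_i,y_i)\in\F^2$, and equip $\F^2$ with the non-degenerate symmetric form $B(w,t)=-a(w_1t_2+w_2t_1)$. The coefficients are controlled by the energy
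\[
Q(x,y)=n^{-4}\sum_{i,i',j,j'}\big\|B(\sigma_i-\sigma_{i'},\sigma_j-\sigma_{j'})/\ell\big\|^2,
\]
which involves neither $G_0$ nor $h$.

\begin{lemma}\label{fourier}
We have $\Prob(d\notin\mathcal D)\le e^{-n}$, and $|\varphi(x,y)|\le1000^ne^{-\Delta nQ(x,y)/16}$ for all $x,y$.
\end{lemma}

The energy vanishes when $x$ or $y$ is constant. The next lemma, which is the core of the argument, says that few other pairs have low energy.

\begin{lemma}\label{count}
The sum of $e^{-\Delta nQ(x,y)/16}$ over all pairs in which neither $x$ nor $y$ is flat is at most $1+(12\ell/10^5)^n$.
\end{lemma}

Together, the lemmas show that a set of vectors is hardly more likely to contain a solution than to contain a uniformly random point.

\begin{theorem}\label{equi}
Assume \eqref{range}. For every $G_0$, every $h$, and every set $\Omega\subseteq\F^n$ of non-constant vectors,
\[
\Prob\big(Mx=h(d)\text{ for some }x\in\Omega\big)\le|\Omega|\,\ell^{-n}+e^{-\Delta/400}.
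\]
\end{theorem}

In particular, pagerank computes something very close to independent random identifiers, although it is a deterministic and equivariant function of the graph and the prior.

\begin{corollary}\label{uniform}
Let $r$ be column-normalized pagerank with rational damping factor $a$ and integer priors $q$. Suppose that $\ell$ and the residue of $a$ satisfy \eqref{range}, and that $q\not\equiv0\pmod\ell$. Then the residue of $D^{-1}r$ modulo $\ell$ is within total variation distance $2/\ell$ of the uniform distribution on $\F^n$, where an undefined residue counts as a separate outcome.
\end{corollary}

\subsection{From residues to real scores}\label{real}
Real damping factors and square roots of degrees have no immediate residues. We supply them by choosing the prime appropriately.

\begin{lemma}\label{prime}
For every real $a\in(0,1)$ there is $C_a\ge1$ with the following property. For all integers $N\ge1$ and $\Lambda\ge(2N)^{C_a}$, there are a prime $\ell\in(\Lambda,\Lambda^{C_a}]$ and a field embedding $\mathbb Q(a,\sqrt N)\to\mathbb Q_\ell$ that sends $a$, $1-a$ and $\sqrt N$ to units of $\mathbb Z_\ell$.
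\end{lemma}

Only one square root, determined by the two tied nodes, has to be embedded. The other square roots and the priors are handled by linear functionals. This yields the main result.

\begin{theorem}\label{main}
For every $a\in(0,1)$ there are $C,c>0$ such that the following holds. Let $G_0$ be any graph on $n$ nodes, let $q\in\mathbb R^n\setminus\{0\}$, and let $C\log n/n\le p\le1/2$. With probability at least
\[
1-\exp\big(-c\min\{pn,\sqrt n\}\big),
\]
the $p$-perturbation of $G_0$ has no node of degree zero, and $(1-a)(I-a\hat A)^{-1}q$ is tie-free under both column-wise and symmetric normalization.
\end{theorem}

The prior may be chosen adversarially for $G_0$, but must be fixed before the flips, since an invertible filter maps some prior to a constant vector. After enlarging $C$, a union bound covers all $n$ single-node priors at once.

\subsection{Other filters}\label{other}
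If pagerank separates two nodes, then so does some power of $\hat A$. This passes the conclusion to other filter families without further randomness. The use of transcendence below follows \citet{bd}, who applied it to subgraph centrality.

\begin{corollary}\label{heat}
On the event of Theorem~\ref{main}, the following hold for both normalizations.
\begin{itemize}[noitemsep,topsep=0pt]
\item[a)] If $q$ has algebraic entries, then $e^{-t(I-\hat A)}q$ is tie-free for every algebraic $t>0$.
\item[b)] If $\sum_kf_kt^k$ has radius of convergence $R>0$ and no zero coefficient, then $\sum_kf_kt^k\hat A^kq$ is tie-free for all $t\in(-R,R)$ outside a discrete set.
\end{itemize}
\end{corollary}

\section{Universal Surrogates of Graph Filtering}
We now return to surrogate networks. Subsection~\ref{obstruction} shows how ties limit them, and Subsection~\ref{global} shows that nothing else does.

\subsection{Ties obstruct approximation}\label{obstruction}
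Nodes with equal features receive equal edited priors. This matters even for objectives that are built from the features alone.

\begin{proposition}\label{cycle}
Consider personalized pagerank on the four-node cycle, with $q=\one$ and $s=(1,0,0,0)$. The loss $\mathcal L(r')=\sum_v(r'_v-s_v)^2$ is bounded away from zero over the outputs $r'$ of all surrogates, whatever their width and depth.
\end{proposition}

This loss is strictly convex, and its Hessian reproduces its gradient exactly. Hence the approximation theorem of \citet[Subsection 3.3]{kp} needs an additional hypothesis, such as distinct node features. Theorem~\ref{main} verifies that hypothesis on perturbed graphs.

\subsection{Global optimization of posterior objectives}\label{global}
Once the posteriors are tie-free, a standard interpolation with narrow networks \citep[see][]{hs} assigns any desired prior to every node.

\begin{theorem}\label{universal}
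Assume the event of Theorem~\ref{main}. Let $F$ be its pagerank filter, or a heat kernel as in Corollary~\ref{heat}a. Then, for every sensitive attribute, every vector of $\mathbb R^n$ is the exact output of a surrogate with $n-1$ hidden layers of width five. Consequently, for every loss and every set of constraints on the posteriors, each global constrained minimizer is the output of a surrogate.
\end{theorem}

Five is the width used by \citet{kp}. The theorem needs no differentiability, no regularization, and no proximity between the original and the ideal posteriors. It applies in particular to the minimization of any utility loss under exact statistical parity.

\section{Discussion}
We examine the amount of randomness needed (Subsection~\ref{needed}), the relation to color refinement (Subsection~\ref{labeling}), and what our results leave open (Subsection~\ref{limits}).

\subsection{Necessity of the perturbation}\label{needed}
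The order $\log n/n$ in Theorem~\ref{main} cannot be lowered. Nor can the order of its exponent be raised when $pn\le\sqrt n$.

\begin{proposition}\label{lower}
Let $G_0$ be a perfect matching and $q=\one$. The conclusion of Theorem~\ref{main} fails with probability at least $e^{-3pn}$. If $p\le\log n/(3n)$, it fails with probability tending to one.
\end{proposition}

\subsection{Canonical labeling}\label{labeling}
For $q=\one$, rational $a$ and column-wise normalization, pagerank is computable exactly in polynomial time and commutes with isomorphisms. By Theorem~\ref{main}, sorting nodes by pagerank is therefore a canonical labeling of a perturbed graph with high probability.

Signals that are constant on the stable classes of color refinement form a space that contains $\one$ and is invariant under $A$ and $D^{-1}$. Pagerank lies in this space, so tie-free pagerank forces all classes to be singletons. Theorem~\ref{main} thus implies the color refinement theorem of \citet{akm}, with a large constant $C$ in place of their sharp $1+\epsilon$. At that cost, one linear statistic per node replaces the entire refinement procedure.

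\subsection{Limitations}\label{limits}
Our results concern exact arithmetic. We prove that scores differ, but not that they differ by an inverse polynomial amount. We therefore obtain no useful bound on network weights, and no guarantee for floating-point scores or for filters truncated after a fixed number of hops. Corollary~\ref{uniform} with $\ell\approx n^3$ does give distinct labels of $O(\log n)$ bits, but these are residues and not leading digits.

Theorem~\ref{universal} is about representation, allows negative edited priors, and does not say that gradient descent finds the optimum. It does show that, on perturbed graphs, the filter excludes no posteriors. Any advantage of prior editing over direct posterior editing must then come from limits on the network's size or from its training.

\section{Conclusions and Future Work}
We showed that a sparse random perturbation of any graph makes personalized pagerank an injective function of the nodes. Surrogate networks that read the original posteriors are then universal on the node domain without added identifiers. Two natural problems remain: to lower $C$ to $1+\epsilon$, and to decide whether the smallest gap between pagerank scores with a constant prior is at least $n^{-O(1)}$.

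\appendix
\section{Proofs}\label{proofs}
Assumption~\eqref{range} gives $\log2\le\log n<\log\ell\le\varepsilon\Delta$ and $\log^2\ell\le\varepsilon^2n$, and we always have $\Delta\le n/2$. By decreasing $\varepsilon$, we may thus take $n$, $\ell$ and $\Delta$ to be as large as needed.

We start with three estimates. For $i\ne j$, the variable $A_{ij}$ is Bernoulli with parameter $p$ or $1-p$. In both cases $|\E\,\ee(\theta A_{ij})|^2=1-4p(1-p)\sin^2\pi\theta\le1-8p\|\theta\|^2$, so
\begin{equation}\label{char}
|\E\,\ee(\theta A_{ij})|\le e^{-4p\|\theta\|^2}.
\end{equation}
If $Y$ is the sum of $A_{ij}$ over at least $n/3$ different pairs, Fourier inversion gives
\begin{equation}\label{atom}
\max_k\Prob(Y=k)\le\int_0^1e^{-4\Delta\|\theta\|^2/3}\,d\theta\le2/\sqrt\Delta .
\end{equation}
Finally, split the nodes into two sets of size at least $n/3$ and condition on the pairs inside each set. The degrees in the first set become independent, so \eqref{atom} yields, for every $d^*$,
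\begin{equation}\label{degrees}
\Prob(d=d^*)\le(2/\sqrt\Delta)^{n/3}\le e^{-n/3}.
\end{equation}

\noindent\textbf{Lemma~\ref{flat}} \textit{(flat vectors).}

\begin{proof}
Adding $\lambda\one$ to $x$ adds $\lambda(1-a)d$ to $Mx$. This can be absorbed into $h$, so $\omega(x+\lambda\one)=\omega(x)$. At the cost of a factor $\ell$, it therefore suffices to sum over vectors $x$ whose support $J$ has size $k$ with $1\le k\le\eta n$.

Fix such an $x$ and any $h$. Split the nodes outside $J$ into sets $L$ and $R$ of size at least $n/3$. Condition on all pairs except those between $L$ and $J\cup R$. For $j\in L$, row $j$ of $Mx=h(d)$ now has the form
\begin{equation}\label{row}
U=f(W+Y),\qquad U=\sum_{i\in J}A_{ij}x_i,\quad W=\sum_{i\in J}A_{ij},\quad Y=\sum_{i\in R}A_{ij},
\end{equation}
for a fixed function $f:\mathbb Z\to\F$. These events are independent over $j\in L$, and $Y$ is independent of $(U,W)$. We bound the probability of \eqref{row} in two ways.

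\emph{First bound.} The law of $Y$ is log-concave, hence unimodal. The total variation distance between $Y$ and $Y\pm1$ thus equals the largest atom of $Y$, which is at most $1/2$ by \eqref{atom}. Choose $J'\subseteq J$ of size $k'=\min\{k,\lfloor1/(2p)\rfloor\}$, so that $\min\{pk,1\}/4\le pk'\le1/2$. Condition also on the pairs between $j$ and $J\setminus J'$.

Let $U_0,W_0$ be the values of $U,W$ when no pair between $j$ and $J'$ is flipped, and put $\beta=\Prob(f(W_0+Y)=U_0)$. With no flip, \eqref{row} fails with probability $1-\beta$. With exactly one flip, $U\ne U_0$ and $W=W_0\pm1$, so it fails with probability at least $\beta-1/2$. Each of these two cases has probability at least $pk'/2$. The failure probability is therefore at least $pk'/4$, and
\begin{equation}\label{first}
\Prob(U=f(W+Y))\le e^{-\min\{pk,1\}/16}.
\end{equation}

\emph{Second bound.} Let $\zeta_i$ be independent variables that equal $1$ and $-1$ with probability $p(1-p)$ each, and $0$ otherwise. Put $\col(x)=\Prob(\sum_{i\in J}\zeta_ix_i=0)$. This is the probability that two independent copies of $U$ agree, so the largest atom $\alpha$ of $U$ satisfies $\alpha^2\le\col(x)$. By \eqref{atom}, every integer $z$ satisfies
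\[
\Prob\big(U=f(z),\ W+Y=z\big)\le2\alpha/\sqrt\Delta .
\]
The variance of $W+Y$ is at most $\Delta$. For $t\ge1$, at most $3t\sqrt\Delta$ integers lie within $t\sqrt\Delta$ of its mean, so Chebyshev's inequality bounds the probability of \eqref{row} by $t^{-2}+6t\alpha$. Taking $t=\alpha^{-1/3}$ gives
\begin{equation}\label{second}
\Prob(U=f(W+Y))\le7\col(x)^{1/3}.
\end{equation}

\emph{Supports with $pk\le1$.} By \eqref{first}, $\omega(x)^{1/2}\le e^{-\Delta k/96}$. These vectors contribute at most $\ell\sum_{k\ge1}(n\ell e^{-\Delta/96})^k\le e^{-\Delta/100}$.

\emph{Supports with $pk>1$.} The geometric mean of \eqref{first} and \eqref{second}, with weights $0.99$ and $0.01$, is at most $e^{-1/25}\col(x)^{1/300}$. Hence
\[
\omega(x)^{1/2}\le e^{-n/150}\col(x)^N,\qquad N=\lfloor n/1800\rfloor .
\]
Let $Z$ be an $N\times k$ matrix over $\F$ with independent entries distributed like $\zeta_i$. Then $\sum_{x\in\F^J}\col(x)^N=\E\,\ell^{\dim\ker Z}$, and $\dim\ker Z$ is the number of columns that lie in the span of the preceding ones. A vector in a subspace of dimension at most $k$ is determined by some fixed $k$ of its coordinates, and each atom of $\zeta_i$ is at most $1-p$. Each column therefore lies in the preceding span with conditional probability at most $(1-p)^{N-k}\le e^{-\Delta/4000}$. It follows that
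\[
\sum_{x\in\F^J}\col(x)^N\le(1+\ell e^{-\Delta/4000})^k\le2 .
\]
There are at most $(e/\eta)^{\eta n}\le e^{n/900}$ sets $J$. These vectors thus contribute at most $2\ell e^{-n/150+n/900}\le e^{-n/200}\le e^{-\Delta/100}$. Adding the two contributions proves the lemma.
\end{proof}

\noindent\textbf{Lemma~\ref{fourier}} \textit{(Fourier coefficients).}

\begin{proof}
For $\xi\in\{-1,1\}^n$ we have $\sum_i\xi_i(d_i-\E d_i)=\sum_{i<j}(\xi_i+\xi_j)(A_{ij}-\E A_{ij})$. The summands are independent and bounded by $2$, with total variance at most $2n\Delta$. By Bernstein's inequality, the sum exceeds $4n\sqrt\Delta$ with probability at most
\[
\exp\Big(-\frac{16n^2\Delta}{4n\Delta+16n\sqrt\Delta/3}\Big)\le e^{-2n}.
\]
A union bound over $\xi$ gives $\Prob(d\notin\mathcal D)\le e^{-n}$. Moreover,
\[
|\mathcal D|\le e^{4n}\prod_i\sum_{k\in\mathbb Z}e^{-|k-\E d_i|/\sqrt\Delta}\le e^{4n}(2+2\sqrt\Delta)^n\le(4e^4\sqrt\Delta)^n .
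\]

Put $\theta_{ij}=B(\sigma_i,\sigma_j)/\ell\in\mathbb R/\mathbb Z$. On the event $d=d^*$, the phase $y^T(Mx-h(d))/\ell$ equals a constant plus $\sum_{i<j}A_{ij}\theta_{ij}$. Write $\one_{d=d^*}=\int_{[0,1]^n}\ee(z^T(d-d^*))\,dz$, apply \eqref{char}, and sum over $d^*\in\mathcal D$. This gives
\[
|\varphi(x,y)|\le|\mathcal D|\int_{[0,1]^n}e^{-2p\mathcal E(z)}dz,\qquad \mathcal E(z)=\sum_j\sum_{i\ne j}\|\theta_{ij}+z_i+z_j\|^2 .
\]
We integrate one factor $e^{-p\mathcal E}$ and bound the other pointwise. By convexity,
\[
\int e^{-p\mathcal E(z)}dz\le\frac1n\sum_j\int\prod_{i\ne j}e^{-\Delta\|\theta_{ij}+z_i+z_j\|^2}dz\le(\pi/\Delta)^{(n-1)/2}.
\]
Next, $B(\sigma_i-\sigma_{i'},\sigma_j-\sigma_{j'})/\ell=\theta_{ij}-\theta_{i'j}-\theta_{ij'}+\theta_{i'j'}$. This expression is unchanged when every $\theta_{ij}$ is replaced by $\theta_{ij}+z_i+z_j$. The triangle and Cauchy--Schwarz inequalities then give $Q\le16n^{-2}(\mathcal E(z)+n/4)$, where $n/4$ covers the terms with $i=j$. Thus $p\mathcal E(z)\ge\Delta nQ/16-\Delta/4$ for all $z$, and
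\[
|\varphi(x,y)|\le(4e^4\sqrt\pi)^n\sqrt\Delta\,e^{\Delta/4}\,e^{-\Delta nQ/16}.
\]
The claim follows because $4e^4\sqrt\pi<400$ and $\sqrt\Delta\,e^{\Delta/4}\le2^n$.
\end{proof}

\noindent\textbf{Lemma~\ref{count}} \textit{(pairs of low energy).}

\begin{proof}
Fix the absolute constants
\[
K=10^{10},\qquad\rho=\frac{\sqrt\eta}{40K},\qquad\delta=\frac{\eta\rho^2}{16K^2}.
\]
Pairs with $Q>\delta$ contribute at most $\ell^{2n}e^{-\Delta n\delta/16}\le1$. Consider a pair with $Q\le\delta$ in which neither vector is flat. Let $\mu$ be the law of $\sigma_i-\sigma_{i'}$ for independent uniform nodes $i,i'$. The probability that two random entries of a vector agree is at most the frequency of its most common value. Therefore
\begin{equation}\label{axes}
\mu(H)<1-\eta\quad\text{for both coordinate axes }H\subset\F^2 .
\end{equation}

\emph{Step 1: containers.} For a probability measure $\nu$ on $\F^2$, define
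\[
N_\nu(w)=\big(\E_{t\sim\nu}\|B(w,t)/\ell\|^2\big)^{1/2}.
\]
This function vanishes at zero and is subadditive by Minkowski's inequality. Note that $\E_\mu N_\mu^2=Q$.

Draw $k=\lceil\delta^{-2}\log\ell\rceil$ independent samples from $\mu$, and let $\tilde\mu$ be their empirical measure. By Hoeffding's inequality, the bound
\[
|N_{\tilde\mu}(w)^2-N_\mu(w)^2|\le\delta\quad\text{for all }w\in\F^2
\]
fails with probability at most $2\ell^2e^{-32k\delta^2}<1$. Fix a sample for which it holds. Define
\[
T=\{N_{\tilde\mu}\le\rho\},\qquad T^*=\{N_T\le\tfrac1{10}\},\qquad S=\{N_{\tilde\mu}\le\tfrac\rho K\}\cap\{N_T\le\tfrac1{10K}\},
\]
where $N_T$ refers to the uniform measure on $T$. These sets depend only on the sample. By subadditivity, $0\in S\subseteq KS\subseteq T\cap T^*$.

We have $\E_\mu N_{\tilde\mu}^2\le2\delta$. Also $N_\mu^2\le\rho^2+\delta\le2\rho^2$ on $T$, so the symmetry of $B$ gives $\E_\mu N_T^2=\E_{t\in T}N_\mu(t)^2\le2\rho^2$. By Markov's inequality,
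\begin{equation}\label{mass}
1-\mu(S)\le2\delta K^2/\rho^2+200K^2\rho^2=\eta/4 .
\end{equation}

\emph{Step 2: the containers are small.} For $w\in T^*$, the average of $\ee(B(w,t)/\ell)$ over $t\in T$ has real part at least $1-2\pi^2/100>0.8$. By Parseval's identity, the squared moduli of these averages sum to $\ell^2/|T|$ over all $w\in\F^2$. Hence $|T||T^*|\le2\ell^2$, and so $|KS|\le\sqrt2\,\ell$.

Suppose that $KS$ is invariant under a non-zero translation. It is then a union of cosets of a line $H$ through the origin. Since it contains zero and has fewer than $2\ell$ points, it equals $H$. Thus $S\subseteq H\subseteq T$, and by \eqref{axes} and \eqref{mass} the line $H$ is not an axis. Since $B(w,w)=-2aw_1w_2$, the form $B$ is non-degenerate on $H$. For each non-zero $t\in H$, the mean of $\|B(w,t)/\ell\|^2$ over $w\in H$ is therefore $(\ell^2-1)/(12\ell^2)\ge1/13$. Consequently
\[
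\mu(H\setminus\{0\})\le13\,\E_{w\in H}N_\mu(w)^2\le26\rho^2\le\eta/4 .
\]
With \eqref{mass} this gives $\mu(\{0\})\ge1-\eta/2$, contradicting \eqref{axes}.

Kneser's theorem now gives $|KS|\ge K(|S|-1)$. Also $|S|\ge2$, again by \eqref{axes} and \eqref{mass}. Thus $|S|\le2|KS|/K\le2|T^*|/K$, and
\begin{equation}\label{product}
|S||T|\le4\ell^2/K .
\end{equation}

\emph{Step 3: points outside $T$ cost energy.} Outside $T$ we have $N_\mu^2\ge\rho^2-\delta\ge\rho^2/2$, so $1-\mu(T)\le2Q/\rho^2$. Apply Markov's inequality to a uniformly random node $i_0$, using this bound and \eqref{mass}. With probability at least $1/2-\eta/2$, both of the following hold: at least $n/2$ of the differences $\sigma_i-\sigma_{i_0}$ lie in $S$, and the number $b$ of differences outside $T$ is at most $4nQ/\rho^2$. Fix such an $i_0$. Then
\begin{equation}\label{weight}
e^{-\Delta nQ/16}\le e^{-\Delta\rho^2b/64}\le\ell^{-2b}.
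\end{equation}

\emph{Step 4: counting.} We specify $(x,y)$ by the sample, the point $\sigma_{i_0}$, the assignment of each difference to $S$, $T\setminus S$ or $\F^2\setminus T$, and the differences themselves. The first two items have at most $\ell^{2k+2}\le2^n$ values, because $\log^2\ell\le\varepsilon^2n$. The third has at most $3^n$ values. At least $n/2$ differences lie in $S$, and $1\le|S|\le|T|$, so the last item has at most $(|S||T|)^{n/2}\ell^{2b}$ values. By \eqref{product} and \eqref{weight}, the pairs with $Q\le\delta$ contribute at most $6^n(2\ell/\sqrt K)^n=(12\ell/10^5)^n$.
\end{proof}

\noindent\textbf{Theorem~\ref{equi}} \textit{(equidistribution).}

\begin{proof}
By Lemmas~\ref{flat} and~\ref{fourier}, the probability that $d\notin\mathcal D$ or that some flat $x\in\Omega$ is a solution is at most $e^{-n}+e^{-\Delta/200}$. By a union bound and Fourier inversion, the remaining probability is at most
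\[
\ell^{-n}\sum_{x\in\Omega\text{ not flat}}\ \sum_{y\in\F^n}|\varphi(x,y)| .
\]
The frequency $y=0$ contributes at most $|\Omega|\ell^{-n}$. By Lemmas~\ref{fourier} and~\ref{count}, the non-flat frequencies contribute at most $(1000/\ell)^n+0.12^n\le e^{-n}$.

It remains to treat flat $y\ne0$. Since $M$ is symmetric, $\varphi(x,y)=\sum_wc_w\,\ee(x^Tw/\ell)$, where the coefficients do not depend on $x$ and satisfy $|c_w|\le\Prob(My=w)$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\ell^{-n}\sum_{x\in\F^n}|\varphi(x,y)|\le\Big(\sum_w|c_w|^2\Big)^{1/2}\le\max_w\Prob(My=w)^{1/2}.
\]
For non-constant $y$ this is at most $\omega(y)^{1/2}$, and Lemma~\ref{flat} bounds the total by $e^{-\Delta/200}$. For $y=\lambda\one\ne0$, the vector $My=\lambda(1-a)d$ determines $d$, because $\ell>n$. By \eqref{degrees}, these frequencies contribute at most $\ell e^{-n/6}$. The error terms add up to $2e^{-n}+2e^{-\Delta/200}+\ell e^{-n/6}\le e^{-\Delta/400}$.
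\end{proof}

\noindent\textbf{Corollary~\ref{uniform}} \textit{(uniform residues).}

\begin{proof}
Some degree is zero with probability at most $ne^{-p(n-1)}$. Otherwise $M\one\ne0$ modulo $\ell$, so a singular $M$ has a non-constant kernel vector whose first non-zero entry is $1$. There are fewer than $\ell^n/(\ell-1)$ such vectors, and Theorem~\ref{equi} bounds the probability of this case by $1/(\ell-1)+e^{-\Delta/400}$.

In all other cases, $D^{-1}r=(1-a)M^{-1}q$ has a residue $\bar x$. If $\bar x=\lambda\one$, then $\lambda d\equiv q$ with $\lambda\ne0$, which by \eqref{degrees} has probability at most $\ell e^{-n/3}$. Apply Theorem~\ref{equi} once more, with $h=(1-a)q$. For every $\Omega\subseteq\F^n$, the probability that $\bar x$ is undefined or lies in $\Omega$ is then at most $|\Omega|\ell^{-n}+2/\ell$, as required.
\end{proof}

\noindent\textbf{Lemma~\ref{prime}} \textit{(choice of prime).}

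\begin{proof}
If $a$ is algebraic, let $\alpha$ be a non-zero integer multiple of $a$ that is an algebraic integer. Otherwise, let $\alpha=0$. Let $k$ be the degree of $\alpha$. Some $\theta=\alpha+j\sqrt N$ with integer $0\le j\le k^2$ generates $\mathbb Q(\alpha,\sqrt N)$. Indeed, $j=0$ works if $\sqrt N\in\mathbb Q(\alpha)$, and otherwise at most $k^2$ values of $j$ make two of the $2k$ conjugates coincide. The minimal polynomial $g\in\mathbb Z[t]$ of $\theta$ is monic, has degree $\tau\le2k$, and has roots of size $O_a(\sqrt N)$. For large $C_a$, its coefficients and its non-zero discriminant are at most $\Lambda$ in absolute value.

We find a large prime factor of a value of $g$ by the classical argument of Chebyshev and Erd\H{o}s. Let $X=\Lambda^{9\tau}$. From $\{1,\dots,X\}$ discard the integers $t$ with $|g(t)|\le\sqrt X$, of which there are at most $\tau(2\sqrt X+1)$. For each prime $\ell\le\Lambda$ and each root $\beta$ of $g$ in $\overline{\mathbb Q}_\ell$, discard also one integer $t_\beta$ that maximizes the valuation $v_\ell(t-\beta)$ on $\{1,\dots,X\}$. At least $X/2$ integers remain.

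Every remaining $t$ satisfies $v_\ell(t-\beta)\le v_\ell(t-t_\beta)$, and the right-hand sides sum to at most $v_\ell(X!)\le X/(\ell-1)$. If no remaining value $g(t)$ had a prime factor above $\Lambda$, Mertens' estimate $\sum_{\ell\le\Lambda}\frac{\log\ell}{\ell-1}=\log\Lambda+O(1)$ would give
\[
\tfrac94\tau X\log\Lambda=\tfrac X4\log X\le\sum_{t\text{ remaining}}\log|g(t)|\le2\tau X\log\Lambda,
\]
which is false. So $g$ has a root modulo some prime $\ell$ with $\Lambda<\ell\le(\tau+1)\Lambda X^\tau\le\Lambda^{11\tau^2}$.

This prime does not divide the discriminant. Hensel's lemma therefore lifts the root to $\mathbb Z_\ell$, which embeds $\mathbb Q(\alpha,\sqrt N)$ into $\mathbb Q_\ell$. The image of $\sqrt N$ is a unit because $N<\ell$. If $a$ is algebraic, then $a$ and $1-a$ are roots of fixed integer polynomials whose leading and constant coefficients are non-zero and smaller than $\ell$ in absolute value, so their images are units. If $a$ is transcendental, extend the embedding by sending $a$ to an element of the uncountable set $2+\ell\mathbb Z_\ell$ that is transcendental over $\mathbb Q$.
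\end{proof}

\noindent\textbf{Theorem~\ref{main}} \textit{(absence of ties).}

\begin{proof}
Let $\Lambda=\lfloor e^{\varepsilon m/C_a}\rfloor$. The hypothesis $C\log n\le\Delta\le n/2$ makes both $n$ and $m/\log n$ arbitrarily large as $C$ grows. We choose $C$ so that $\Lambda\ge\max\{(2n^2)^{C_a},n^{20}\}$.

Fix $\gamma\in\{0,1/2\}$, nodes $u\ne v$, and numbers $d',d''\in\{1,\dots,n\}$. We bound the probability of the event $\mathcal T$ that no degree is zero, $d_u=d'$, $d_v=d''$ and $r_u=r_v$. Lemma~\ref{prime} embeds the field $\Phi=\mathbb Q(a,\sqrt{d'd''})$ into $\mathbb Q_\ell$ for a prime $\ell>\Lambda$, in such a way that $\ell$ and the residue of $a$ satisfy \eqref{range}. The number $\kappa=(d'/d'')^{1-\gamma}$ lies in $\Phi$ and is sent to $\mathbb Z_\ell$.

\emph{Removing the constant part.} Define the non-random real numbers
\[
\lambda=\frac{(d')^{\gamma-1}q_u}{1-a},\qquad b_i(k)=k^\gamma q_i-(1-a)\lambda k\quad(1\le i,k\le n),\qquad b_0=(\kappa-1)\lambda .
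\]
On $\mathcal T$, let $x$ be the real solution of \eqref{system}, so that $x_v=\kappa x_u$. The vector $x'=x-\lambda\one$ satisfies
\begin{equation}\label{shifted}
(Mx')_i=b_i(d_i)\ \text{ for all }i,\qquad(Mx')_u=0,\qquad x'_v-\kappa x'_u=b_0 .
\end{equation}
If $x'=0$, then $q_i=(1-a)\lambda d_i^{1-\gamma}$ for all $i$. Since $q\ne0$, this forces $\lambda\ne0$ and determines $d$. By \eqref{degrees}, that case has probability at most $e^{-n/3}$. Assume from now on that $x'\ne0$.

\emph{Reducing modulo $\ell$.} Let $\mathcal W\subset\mathbb R$ be the $\Phi$-linear span of the $n^2+1$ numbers $b_i(k)$ and $b_0$, and fix a basis of it. The matrix $M$ is invertible over $\Phi$, so all entries of $x'$ lie in $\mathcal W$. Hence $\psi(x')\ne0$ for one of the at most $n^2+1$ coordinate functionals $\psi:\mathcal W\to\Phi\subset\mathbb Q_\ell$, applied entrywise. Let $\nu$ be the smallest valuation of an entry of $\psi(x')$.

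For $w\in\mathcal W$, let $\overline w\in\F$ be the residue of $\ell^{-\nu}\psi(w)$ if this number lies in $\mathbb Z_\ell$, and zero otherwise. Put $h_i(k)=\overline{b_i(k)}$ and $h_i(0)=0$. The functional $\psi$ is $\Phi$-linear, and $\kappa$ and the entries of $M$ and of $\ell^{-\nu}\psi(x')$ lie in $\mathbb Z_\ell$. Thus \eqref{shifted} shows that the non-zero vector $\bar x=\overline{x'}$ satisfies
\[
M\bar x=h(d),\qquad(M\bar x)_u=0,\qquad\bar x_v-\kappa\bar x_u=\overline{b_0}\qquad\text{over }\F .
\]
It is not constant, because $(M\one)_u=(1-a)d'$ is non-zero in $\F$.

\emph{Union bound.} The choice of $\psi$ and $\nu$ depends on the graph, but there are few possibilities. For a given $\psi$, the pair $(h,\overline{b_0})$ is zero unless $\nu$ is the valuation of one of the $n^2+1$ numbers $\psi(b_i(k))$, $\psi(b_0)$. So this pair belongs to a non-random list of length at most $(n^2+1)(n^2+2)$. For each item of the list, apply Theorem~\ref{equi} to the non-constant vectors of the affine hyperplane $\bar x_v-\kappa\bar x_u=\overline{b_0}$. Since $1/\ell+e^{-\Delta/400}\le2/\Lambda$, we obtain
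\[
\Prob(\mathcal T)\le e^{-n/3}+2(n^2+1)(n^2+2)/\Lambda .
\]
There are at most $2n^4$ choices of $(\gamma,u,v,d',d'')$, and some degree is zero with probability at most $ne^{-p(n-1)}$. The total failure probability is at most $n^{10}/\Lambda\le\Lambda^{-1/2}\le e^{-cm}$, with $c=\varepsilon/(4C_a)$.
\end{proof}

\noindent\textbf{Corollary~\ref{heat}} \textit{(other filters).}

\begin{proof}
Fix $u\ne v$ and put $c_k=(\hat A^kq)_u-(\hat A^kq)_v$. Pagerank separates $u$ and $v$, so $\sum_ka^kc_k\ne0$ and some $c_k$ is non-zero. Hence $\sum_kf_kc_kt^k$ is a non-zero analytic function for $|t|<R$, which proves b).

For a), write $\hat A=\sum_\lambda\lambda E_\lambda$ in terms of its distinct eigenvalues and spectral projections. These are algebraic, and so are the numbers $\beta_\lambda=(E_\lambda q)_u-(E_\lambda q)_v$. They are not all zero, since $c_k=\sum_\lambda\beta_\lambda\lambda^k$. The two heat kernel scores differ by $e^{-t}\sum_\lambda\beta_\lambda e^{t\lambda}$, which is non-zero by the Lindemann--Weierstrass theorem.
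\end{proof}

\noindent\textbf{Proposition~\ref{cycle}} \textit{(an unreachable minimum).}

\begin{proof}
Here $\hat A=A/2$ and $r=\one$, so nodes $2,3,4$ have equal features. Every output therefore lies in the closed subspace $F(\hat A)\operatorname{span}\{\one,s\}$. This subspace does not contain $s$, because $F(\hat A)^{-1}s=(1,-a/2,0,-a/2)/(1-a)$ is not constant on nodes $2,3,4$.
\end{proof}

\noindent\textbf{Theorem~\ref{universal}} \textit{(universality).}

\begin{proof}
Relabel the nodes so that $r_1<\dots<r_n$. Given a target $r'$, put $q'=F(\hat A)^{-1}r'$. Solving a triangular system gives weights $w_1,\dots,w_{n-1}$ with
\[
q'_v=q'_1+\sum_{k<n}w_k\operatorname{relu}(r_v-r_k)\quad\text{for all }v .
\]
On input $r_v$, let the first hidden layer compute $\alpha_1=\operatorname{relu}(r_v-r_1)$ and a constant $\beta_1$. Let the following layers compute
\[
\alpha_{k+1}=\operatorname{relu}(\alpha_k-r_{k+1}+r_k),\qquad\beta_{k+1}=\operatorname{relu}(\beta_k+w_k\alpha_k),
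\]
with all other units set to zero. Then $\alpha_k=\operatorname{relu}(r_v-r_k)$. If $\beta_1$ is large enough, the second relu acts as the identity on all $n$ inputs. The linear output $\beta_{n-1}+w_{n-1}\alpha_{n-1}-\beta_1+q'_1$ equals $q'_v$, so the surrogate returns $r'$.
\end{proof}

\noindent\textbf{Proposition~\ref{lower}} \textit{(optimality).}

\begin{proof}
Fix an edge of the matching. With probability $(1-p)^{2n-3}\ge e^{-3pn}$, no pair that meets its endpoints is flipped. The edge is then a connected component, and its endpoints tie by symmetry. If $p\le\log n/(3n)$, the expected number of such edges is at least $n^{1/3-o(1)}$. Two of these events share exactly four pairs, so their joint probability is $(1-p)^{-4}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, at least one of them occurs with probability tending to one.
\end{proof}

\end{document}
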